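# The Fisher–Rao geometry of ECD: a classification of the closed-form cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher–Rao distance and its geodesics are basic tools for comparing and estimating elliptically-contoured distributions (ECD). When both location and scatter vary, explicit formulas are known only in isolated cases, and algorithms rely on substitutes. This paper determines exactly when such formulas exist. In dimension $m\ge2$, the geometry of an ECD model depends, up to scale, on one number $\kappa$. For $\kappa=1$, which includes the Cauchy model, the geodesics and the distance are elementary. For $\kappa=0$, which includes the Gaussian model, the geodesics are elementary, but the distance cannot be expressed through algebraic operations, quadratures, solutions of linear differential equations or abelian functions. In particular, the Fisher–Rao distance between multivariate normal distributions has no closed form. For every other $\kappa$, almost no geodesic can be expressed through these functions, and the distance is differentially transcendental. The results are applied to Student-T and generalized Gaussian models.

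**Keywords:** elliptically-contoured distribution, Fisher–Rao distance, geodesic, Toda lattice, differential Galois theory.

## 1. Introduction

The ECD family includes the Gaussian, Student-T and multivariate generalized Gaussian distributions (MGGD). Its Fisher information metric is used in two ways. The associated distance measures dissimilarity, for instance between textures [2]. The associated gradient drives recursive estimation algorithms [1]. Both uses call for the geodesics of this metric.

The metric was computed by Mitchell [3]. With the location fixed, its geodesics and distance are explicit [4]. With the location free, the Cauchy model is a symmetric space [5], and so is also explicit.

For the Gaussian model, the geodesic equation was studied by Skovgaard [6]. It was solved for prescribed initial velocity by Eriksen [7], and by Calvo and Oller [8]. Kobayashi [9] explained this solution through a Riemannian submersion and found a Lax pair of Toda type. However, the initial velocity which joins two prescribed normal distributions is only determined implicitly, and no formula for their distance has been found. For general ECD, even the initial value problem is unsolved, and one works with bounds and approximations [10, 11, 12].

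Zhou, Said and Berthoumieu [1] take the lack of tractable geodesics as their reason for using a product retraction and a product distance. This raises the question of whether formulas are merely undiscovered, or do not exist. To the best of my knowledge, no impossibility result has been proved, even for the Gaussian model.

The present paper answers this question for ECD location-scatter models with any fixed generator, in every dimension $m\geq2$. The answer is given in Table 1, whose terms are defined in Sections 2 and 3.

**Table 1.** The three kinds of ECD geometry.

| | Geodesics | Distance |
|---|---|---|
| $\kappa=1$ (Cauchy type) | elementary | elementary |
| $\kappa=0$ (Gaussian type) | elementary | differentially algebraic, **not classical** |
| all other $\kappa$ | almost all **not classical** | **not differentially algebraic** |

The three negative statements are the new results. They rest on two ideas.

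- For every ECD model, the geodesic equation reduces to a generalized Toda lattice, in the sense of Bogoyavlensky [13]. One entry of its Cartan matrix is $-2/(1+\kappa)$, and this is an integer only for $\kappa=0$ or $1$. In all other cases, the lattice has no first integral beyond its energy, even with coefficients in an arbitrary differential field.
- In the Gaussian case, the two-point problem is a system of equations which mixes certain eigenvalues with their exponentials, as in the equation defining Lambert's function. Neither group of unknowns can be made explicit before the other.

Integrality of the Cartan matrix is a known obstruction to polynomial integrability, due to Kozlov and Treshchev [14]. The passage from first integrals to non-classical solutions follows the method of Nishioka and Umemura for the Painlevé equations [15, 16]. Jaoui [17] obtained related results for compact manifolds of negative curvature. The Gaussian argument extends a technique of Rosenlicht and Ax [18, 19].

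Sections 2 and 3 formulate the problem and introduce the geometry. Section 4 states the main results, and Section 5 applies them to specific models. The proofs are in the appendices.

## 2. The closed-form problem

### 2.1. The ECD family

Fix $m\ge2$ and a positive $C^1$ generator $g$ on $(0,\infty)$, and put $h=\log g$. The model is

$$
p(x;\theta)=c\,|\Sigma|^{-1/2}g(\delta),\qquad \delta=(x-\mu)^\top\Sigma^{-1}(x-\mu).
$$

Here $\theta=(\mu,\Sigma)$ lies in $\Theta=\mathbb R^m\times\mathcal P_m$, which has dimension $d=m(m+3)/2$. Any shape parameter is regarded as part of $g$.

The Fisher information is assumed finite. The information metric is then [3, 4]

$$
ds^2=I_\mu\,d\mu^\top\Sigma^{-1}d\mu+I_1\operatorname{tr}\!\big[(\Sigma^{-1}d\Sigma)^2\big]+I_2\big[\operatorname{tr}(\Sigma^{-1}d\Sigma)\big]^2, \tag{1}
$$

where

$$
I_\mu=\frac4m\,\mathbb E[\delta h'(\delta)^2],\qquad I_1=\frac{2\,\mathbb E[\delta^2h'(\delta)^2]}{m(m+2)},\qquad I_2=\frac{I_1}{2}-\frac14 .
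$$

The affine group acts transitively by isometries, so this analytic metric is complete. It is enough to study the exponential map $\operatorname{Exp}$ at $\theta_0=(0,\mathrm{Id})$ and the squared distance

$$
\rho(\theta)=\operatorname{dist}^2(\theta_0,\theta).
$$

The map $\operatorname{Exp}$ is analytic everywhere, and $\rho$ is analytic on a dense open set.

### 2.2. Problem formulation

Consider fields of meromorphic germs in variables $w=(w_1,\dots,w_n)$, closed under partial differentiation. A *tower* is a chain of such fields,

$$
\mathbb C(w)=K_0\subset K_1\subset\dots\subset K_r .
$$

Three classes of functions will be used, each contained in the next.

1. A function is **elementary** if it lies in a tower where each step adjoins an algebraic element, an exponential or a logarithm.
2. A function is **classical**, in the sense of Painlevé and Umemura [16], if it lies in a tower where each step is finite algebraic or strongly normal.
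3. A function is **differentially algebraic** if it and all its partial derivatives generate a field of finite transcendence degree over $\mathbb C$.

Write $C_\Omega$ for the constants of a differential field $\Omega$. A finitely generated extension $L/k$, with constants $\mathbb C$, is *strongly normal* [20] if every differential $k$-embedding $\sigma$ of $L$ into a differential field $\Omega\supset L$ satisfies

$$
L\subset\sigma(L)\,C_\Omega,\qquad \sigma(L)\subset L\,C_\Omega. \tag{2}
$$

Examples include adjoining a primitive, an exponential, the solutions of an integrable linear differential system, or elliptic and abelian functions of elements of $k$. Classical functions therefore cover all finite formulas built from eigenvalues, matrix exponentials and logarithms, primitives, and Bessel, hypergeometric or elliptic functions with constant parameters.

The third class is preserved by rational operations, differentiation, analytic continuation, composition and local inversion. For composition, the derivatives of $f\circ\phi$ are polynomials in those of $\phi$ and in the functions $(\partial^\alpha f)\circ\phi$. Pull-back by $\phi$ is a ring homomorphism, so it cannot increase transcendence degree. This also covers fixing some of the variables. For inversion, the derivatives of $\phi^{-1}$ are rational in the functions $(\partial^\alpha\phi)\circ\phi^{-1}$.

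In particular, the third class contains functions defined implicitly by classical equations.

## 3. Necessary geometric concepts

Let $\mathcal V=\operatorname{Var}[\delta h'(\delta)]$. It is positive, since a power of $\delta$ is not an integrable generator. Integration by parts gives $\mathbb E[\delta h'(\delta)]=-m/2$, and so $I_1+mI_2=\mathcal V/m$. Define

$$
\kappa=-\frac{I_2}{I_1+mI_2}=\frac1{m+2}\Big(\frac{m}{2\mathcal V}-1\Big),\qquad a=\frac{2}{1+\kappa}. \tag{3}
$$

Since $\kappa>-1/(m+2)\ge-1/4$, one has $0<a<8/3$. Hence

$$
a\in\mathbb Z\iff\kappa\in\{0,1\}. \tag{4}
$$

Multiply $\mu$ by $\sqrt{I_\mu/(2I_1)}$ and divide the metric by $I_1$. This does not affect the classes of Section 2.2, and it turns (1) into

$$
ds^2=2\,d\mu^\top\Sigma^{-1}d\mu+\operatorname{tr}\!\big[(\Sigma^{-1}d\Sigma)^2\big]-\frac{\kappa}{1+m\kappa}\big[\operatorname{tr}(\Sigma^{-1}d\Sigma)\big]^2. \tag{5}
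$$

This normalisation is used from now on, except in Section 5.

Along a geodesic starting at $\theta_0$, define $\xi$, $\Lambda$ and $\tau=\operatorname{tr}\Lambda$ by

$$
\mu'=\Sigma\xi,\qquad \Sigma^{-1}\Sigma'=\Lambda+\kappa\tau\,\mathrm{Id}. \tag{6}
$$

Noether's theorem, applied to translations and to linear maps, gives

$$
\xi(t)=\xi(0),\qquad \Lambda(t)=\Lambda(0)-\xi\,\mu(t)^\top. \tag{7}
$$

Suppose $\rho$ is analytic near $\theta$. A minimising geodesic from $\theta_0$ to $\theta$, parameterised by $[0,1]$, has final velocity $\frac12\operatorname{grad}\rho(\theta)$. By (6) and (7), its initial velocity $V(\theta)$ is a rational function of $\theta$ and the first derivatives of $\rho$. Moreover,

$$
\operatorname{Exp}V(\theta)=\theta,\qquad \rho(\theta)=\|V(\theta)\|^2, \tag{8}
$$

so $V$ is a local inverse of $\operatorname{Exp}$.

The matrix $\Lambda$ is self-adjoint for the scalar product $q^\top\Sigma q$. Suppose $\xi\neq0$, and let $n$ be the dimension of the span of $\xi,\Lambda\xi,\Lambda^2\xi,\dots$. Orthogonalise these vectors for this scalar product, without normalising, to obtain $q_1,\dots,q_n$. Put

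$$
\nu_j=q_j^\top\Sigma q_j,\qquad u_j=\frac{\nu_j}{\nu_{j-1}},\qquad b_j=\frac{q_j^\top\Sigma\Lambda q_j}{\nu_j},
$$

with $\nu_0=1$ and $u_{n+1}=0$. These are rational functions of $\theta$ and $\theta'$.

**Proposition 1.** *The integer $n$ and the quantity $\tau-\sum_{j\le n}b_j$ are constant along the geodesic, and*

$$
b_j'=u_{j+1}-u_j,\qquad u_1'=(b_1+\kappa\tau)u_1,\qquad u_j'=(b_j-b_{j-1})u_j\quad(j\ge2). \tag{9}
$$

*For $n=m$, every $(b,u)\in\mathbb R^m\times(0,\infty)^m$ arises from some initial velocity.*

The proof is in Appendix A. For $n=m$, introduce

$$
\langle b,b\rangle=\sum_jb_j^2+\kappa\Big(\sum_jb_j\Big)^2,\qquad \alpha_1=e_1,\qquad \alpha_j=e_j-e_{j-1}\quad(j\ge2).
$$

Then (9) is the generalized Toda lattice

$$
b'=-\sum_ju_j\alpha_j,\qquad u_j'=\langle\alpha_j,b\rangle\,u_j. \tag{10}
$$

Its energy $E=\langle b,b\rangle+2\sum_ju_j$ is the squared speed of the geodesic. Note that $\langle\alpha_1,\alpha_1\rangle=2/a$ and $\langle\alpha_1,\alpha_2\rangle=-1$.

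The vector field of (10) will be denoted by $X$, and its energy level by $\mathcal M_E$. Solving for $u_1$ shows that $\mathcal M_E$ is an affine space with coordinates $(b,u_2,\dots,u_m)$.

## 4. The classification

### 4.1. The Cauchy type

The first case is the geometry of [5], written in terms of $\kappa$. It uses the matrix of [10],

$$
S(\theta)=\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix}.
$$

**Proposition 2.** *If $\kappa=1$, then $\operatorname{Exp}$ is elementary, and*

$$
\operatorname{dist}^2(\theta_1,\theta_2)=\sum_{i=1}^{m+1}\log^2s_i-\frac1{m+1}\Big(\sum_{i=1}^{m+1}\log s_i\Big)^2, \tag{11}
$$

*where the $s_i$ are the eigenvalues of $S(\theta_1)^{-1}S(\theta_2)$.*

Indeed, $\det S=\det\Sigma$ and

$$
\operatorname{tr}[(S^{-1}dS)^2]=2\,d\mu^\top\Sigma^{-1}d\mu+\operatorname{tr}[(\Sigma^{-1}d\Sigma)^2].
$$

Thus $\theta\mapsto(\det S)^{-1/(m+1)}S$ is an isometry from (5) onto the positive definite matrices of determinant one, with their affine-invariant metric. There, the geodesics through the identity are matrix exponentials, and the squared distance is (11).

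### 4.2. The Gaussian type

For $\kappa=0$, Eriksen's formula [7, 9] is as follows. Given $\mu'(0)=x$ and $\Sigma'(0)=-B$, form the symmetric matrix

$$
A=\begin{pmatrix}B&x&0\\ x^\top&0&-x^\top\\ 0&-x&-B\end{pmatrix}. \tag{12}
$$

Then $\Sigma(t)^{-1}$ and $\Sigma(t)^{-1}\mu(t)$ are the $(1,1)$ and $(1,2)$ blocks of $\exp(tA)$.

So $\operatorname{Exp}$ is elementary, and (8) shows that $\rho$ is differentially algebraic wherever it is analytic. The next result says that this implicit description cannot be made explicit.

**Proposition 3.** *If $\kappa=0$, there is no non-empty open subset of $\Theta$ on which $\rho$ is classical. In particular, the Fisher–Rao distance between normal distributions in dimension $m\ge2$ is neither elementary nor expressible by quadratures.*

The proof is in Appendix B.

### 4.3. All other models

Let $(k,\partial)$ be an ordinary differential field of characteristic zero, whose constants contain $\mathbb Q(\kappa)$ and an element $E\ne0$. Let $k(\mathcal M_E)$ be the field of rational functions on $\mathcal M_E$ with coefficients in $k$. It carries the derivation $D=\partial+X$, where $\partial$ acts on coefficients.

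A solution of $Df=0$ is a first integral which may depend on time through the elements of $k$.

**Proposition 4.** *Suppose $\kappa\notin\{0,1\}$. For every such $k$, if $f\in k(\mathcal M_E)$ and $Df=0$, then $f\in k$.*

Appendix C proves this statement. It has the following consequence for individual geodesics, proved in Appendix D.

**Proposition 5.** *Suppose $\kappa\notin\{0,1\}$. For Lebesgue-almost every initial velocity, the geodesic $t\mapsto(\mu(t),\Sigma(t))$ is not a classical function of $t$. Even $t\mapsto\det\Sigma(t)$ is not classical.*

The only variable here is $t$. The proposition therefore also excludes formulas whose constants, including the parameters of any special functions, depend arbitrarily on the initial velocity.

The dependence on the initial velocity, and hence the distance, falls outside even the third class of Section 2.2.

**Proposition 6.** *Suppose $\kappa\notin\{0,1\}$. Neither $\operatorname{Exp}$ nor $\rho$ is differentially algebraic on any non-empty open set.*

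The proof is in Appendix E. Together, these propositions give Table 1 and the following statement.

**Corollary 1.** *For an ECD model in dimension $m\ge2$, the Fisher–Rao distance is classical if and only if $\kappa=1$. All geodesics are classical if and only if $\kappa\in\{0,1\}$.*

## 5. Application to Student-T and MGGD models

For the Student-T model, $g(\delta)=(1+\delta/\beta)^{-(\beta+m)/2}$. The variable $-\delta h'(\delta)$ is $(\beta+m)/2$ times a $\mathrm{Beta}(m/2,\beta/2)$ variable. For the MGGD model, $g(\delta)=\exp(-\delta^\beta/2)$. The same variable is then $\beta$ times a $\mathrm{Gamma}(m/(2\beta))$ variable. Substitution into (3) gives Table 2.

**Table 2.** Closed-form cases, for $m\ge2$ and $0<\beta<\infty$.

| | Student-T | MGGD |
|---|---|---|
| $\mathcal V$ | $\dfrac{m\beta}{2(\beta+m+2)}$ | $\dfrac{m\beta}{2}$ |
| $\kappa$ | $\dfrac1\beta$ | $\dfrac{1-\beta}{(m+2)\beta}$ |
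| classical geodesics | only $\beta=1$ | only $\beta=1$ and $\beta=\dfrac1{m+3}$ |
| classical distance | only $\beta=1$ | only $\beta=\dfrac1{m+3}$ |

Thus exactly one MGGD model in each dimension has a closed-form distance. It is isometric to the Cauchy model. Its squared distance is $I_1=(m+1)/(2(m+3))$ times (11), evaluated after the rescaling of $\mu$ in Section 3. For three-channel colour vectors, this model has $\beta=1/6$.

Outside the cases of Table 2, an information gradient method on $(\mu,\Sigma)$ must use a retraction, as in [1], or integrate the geodesic equation numerically.

These results concern finite formulas, and place no restriction on infinite series or numerical algorithms. Propositions 3 and 6 do not address formulas in which the parameters of a special function vary with $\theta$. The larger manifold on which $\beta$ also varies is not treated here.

## Appendix A. Proof of Proposition 1

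Let $\mathcal K_j$ be the span of $\xi,\dots,\Lambda^{j-1}\xi$. By (7), the image of $\Lambda-\Lambda(0)$ lies in $\mathbb R\xi$. By induction, $\mathcal K_j$ is independent of $t$, and

$$
q_j-\Lambda(0)^{j-1}\xi\in\mathcal K_{j-1}.
$$

So $n$ is constant, and $q_j'\in\mathcal K_{j-1}$ is orthogonal to $q_j$. By (6),

$$
\nu_j'=q_j^\top\Sigma'q_j=(b_j+\kappa\tau)\nu_j .
$$

This gives the equations for the $u_j$.

In the orthonormal basis $q_j/\sqrt{\nu_j}$ of $\mathcal K_n$, the operator $\Lambda$ is tridiagonal. Its diagonal is $b_1,\dots,b_n$, and its off-diagonal is $\sqrt{u_2},\dots,\sqrt{u_n}$.

Let $P_j$ be the $\Sigma$-orthogonal projector onto $\mathcal K_j$. Since $\mathcal K_j$ is fixed,

$$
P_j'=P_j\Sigma^{-1}\Sigma'(\mathrm{Id}-P_j)=P_j\Lambda(\mathrm{Id}-P_j).
$$

Also $\Lambda'=-\xi\xi^\top\Sigma$. Therefore

$$
(b_1+\dots+b_j)'=\operatorname{tr}(P_j'\Lambda)+\operatorname{tr}(P_j\Lambda')=u_{j+1}-u_1 .
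$$

Taking differences gives the equations for the $b_j$. The case $j=n$, together with $\tau'=-u_1$, shows that $\tau-\sum b_j$ is constant.

Finally, any $(b,u)$ with positive $u_j$ is obtained by taking $\xi=\sqrt{u_1}\,e_1$ and taking $\Lambda(0)$ to be the tridiagonal matrix just described. ∎

## Appendix B. Proof of Proposition 3

### B.1. The equations of the two-point problem

Let $\mathfrak p$ be the space of real matrices

$$
\begin{pmatrix}B&x&Z\\ x^\top&0&-x^\top\\ Z^\top&-x&-B\end{pmatrix},\qquad B^\top=B,\quad Z^\top=-Z,
$$

with the trace scalar product. These are the symmetric matrices which anticommute with the exchange of the first and third blocks. Hence $\mathfrak p$ is stable under odd polynomials, and the spectra of its elements are symmetric about zero.

Let $\mathcal H\subset\mathfrak p$ be the subspace $Z=0$, which consists of the matrices (12). Let $\pi$ be the orthogonal projection onto $\mathcal H$.

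Suppose $A\in\mathcal H$ has simple spectrum $0,\pm\lambda_1,\dots,\pm\lambda_m$. Write $P_j^\pm$ for its spectral projectors, and $N_j=P_j^+-P_j^-$. The span $\mathfrak a$ of the $N_j$ is the space of odd polynomials in $A$ of degree at most $2m-1$. Let $\Pi$ be the orthogonal projection onto $\mathfrak a$.

For free variables $y=(y_1,\dots,y_m)$, let $\Psi(A,y)$ consist of the $(1,1)$ and $(1,2)$ blocks of

$$
\sum_j\big[(y_j-1)P_j^++(y_j^{-1}-1)P_j^-\big].
$$

Identify this pair with an element of $\mathcal H$. By Eriksen's formula, the endpoint $\theta$ of the geodesic satisfies

$$
(\Sigma^{-1}-\mathrm{Id},\ \Sigma^{-1}\mu)=\Psi(A,y),\qquad y_j=e^{\lambda_j}. \tag{B.1}
$$

**Lemma.** *Regard $\lambda$, $y=e^\lambda$ and $\theta$ as functions of $A$ on an open set, and put $z=(A,\lambda,y)$. Then:*

1. *the $\lambda_j$ are functionally independent, and $\mathbb C(z)$ has transcendence degree $d+m$;*
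2. *$z$ is algebraic over $\mathbb C(\theta,\lambda)$;*
3. *every ratio $\lambda_i/\lambda_j$ is algebraic over $\mathbb C(\theta,y)$.*

*Proof.* We compute ranks at one point. Take $B$ positive definite and tridiagonal, with non-zero off-diagonal entries, and take $x=e_m$. After reversing the order of the last block, $A$ is tridiagonal with non-zero off-diagonal entries. Its spectrum is therefore simple. At this point,

$$
\mathfrak a\cap\mathcal H=\mathbb RA,\qquad \mathfrak a\cap\mathcal H^\perp=\{0\}. \tag{B.2}
$$

For the first identity, take an odd polynomial in $A$ of degree $2l-1$, with $2\le l\le m$. In the new ordering, its entry $(m+1-l,\,m+l)$ is non-zero, and this entry belongs to the block $Z$.

For the second, take an element of $\mathcal H^\perp$ which commutes with $A$. The $(1,3)$ block of the commutator gives $BZ+ZB=0$. Since $B$ is positive definite, $Z=0$.

For a variation $\dot A\in\mathcal H$, first-order perturbation theory gives $\dot\lambda_j=\frac12\operatorname{tr}(N_j\dot A)$. Differentiating $A=\sum\lambda_jN_j$ then gives

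$$
\Pi\dot A=\sum_j\dot\lambda_jN_j,\qquad \sum_j\lambda_j\dot N_j=\dot A-\Pi\dot A .
$$

By (B.2), the $\pi N_j$ are linearly independent. So the $\lambda_j$ are functionally independent.

As $\varepsilon\to0$, the map $(A,\zeta)\mapsto\varepsilon^{-1}\Psi(A,e^{\varepsilon\zeta})$ converges locally in $C^1$ to $\pi\sum_j\zeta_jN_j(A)$. At $\zeta=\lambda(A)$, the differential of this limit is

$$
(\dot A,\dot\zeta)\longmapsto\dot A-\pi\Pi\dot A+\pi N,\qquad N=\sum_j\dot\zeta_jN_j\in\mathfrak a. \tag{B.3}
$$

Suppose (B.3) vanishes and $\dot\lambda=0$. Then $\Pi\dot A=0$ and $\dot A=-\pi N$. Hence $0=\operatorname{tr}(\dot AN)=-\|\pi N\|^2$, and (B.2) gives $N=0$ and $\dot A=0$. So the algebraic map $(A,y)\mapsto(\Psi,\lambda)$ has generic rank $d+m$.

Suppose instead that (B.3) vanishes and $\dot\zeta=0$. Then $\dot A=\pi\Pi\dot A$. Comparing norms gives $\dot A\in\mathfrak a\cap\mathcal H=\mathbb RA$. So the map $(A,y)\mapsto(\Psi,y)$ has generic rank at least $d+m-1$.

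These conclusions hold on every branch, because branches differ only by permutations and sign changes of the $\lambda_j$.

Now set $y_j=e^{\lambda_j(A)}$. For generic $A$, the numbers $\lambda_j(A)$ are linearly independent over $\mathbb Q$. Along the ray $sA$, the functions $e^{s\lambda_j(A)}$ are then algebraically independent over $\mathbb C(s)$. Hence the $y_j$ are algebraically independent over $\mathbb C(A)$, which completes the proof of 1.

The two generic ranks are consequently the transcendence degrees of $\mathbb C(\theta,\lambda)$ and $\mathbb C(\theta,y)$. The first one proves 2.

For 3, the spectral projectors are invariant under scaling of $A$. So

$$
\mathbb C(\theta,y)\subset\mathbb C(A/\lambda_1,\ \lambda/\lambda_1,\ y).
$$

The field on the right has transcendence degree $d+m-1$. It is therefore algebraic over the field on the left. ∎

### B.2. Descent through a classical tower

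Suppose $\rho$ is classical on an open set. By (8), the entries of $\theta$ serve as local coordinates, and $A=A(\theta)$ belongs to a classical tower over $\mathbb C(\theta)$. Move the base point slightly so that $A$ has simple spectrum, and extend the tower to contain $\lambda$ and $y$. Write $D_i=\partial/\partial\theta_i$.

We first show that, for a differential field $k\supset\mathbb C(\theta)$,

$$
\text{if }\lambda\text{ or }y\text{ is algebraic over }k,\text{ then so is }z. \tag{B.4}
$$

For $\lambda$, this is part 2 of the lemma. Suppose $y$ is algebraic over $k$. Then so are the $D_i\lambda_j=D_iy_j/y_j$ and, by part 3, all ratios of the $\lambda_j$. The ratio $r=\lambda_1/\lambda_2$ is non-constant by part 1; this is where $m\ge2$ is needed. The identity

$$
\lambda_2\,D_ir=D_i\lambda_1-r\,D_i\lambda_2
$$

shows that $\lambda_2$ is algebraic over $k$. Hence so is $\lambda$, and (B.4) follows.

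Next, let $L/k$ be strongly normal, with $k\supset\mathbb C(\theta)$ and $z$ algebraic over $L$. **We claim that $z$ is algebraic over $k$.**

We use the following facts from Kolchin's Galois theory [20, Chapter VI]. The extension has an algebraic Galois group $G$, with the usual Galois correspondence. After a finite extension of $k$, we may assume $G$ connected. Then $L$ is the function field of a $G$-torsor over $k$. The Lie algebra of $G$ acts by $k$-derivations which commute with the $D_i$ and span all $k$-derivations of $L$. If $G=\mathbb G_a$, then $L=k(t)$ with $D_it\in k$. If $G=\mathbb G_m$, then $L=k(t)$ with $D_it/t\in k$.

Consider the differentials of $L(z)$ over $k$ given by

$$
\omega_j=\frac{dy_j}{y_j}-d\lambda_j .
$$

A derivation $\partial$ in the Lie algebra extends uniquely to $L(z)$, and still commutes with the $D_i$. Thus

$$
D_i\big(\omega_j(\partial)\big)=\partial\Big(\frac{D_iy_j}{y_j}-D_i\lambda_j\Big)=0,
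$$

so $\omega_j(\partial)\in\mathbb C$. There are three basic cases.

- **$G=\mathbb G_a$.** Here $\omega_j=c_j\,dt$ with $c_j\in\mathbb C$. So $dy_j/y_j=d(\lambda_j+c_jt)$ has no residues on the projective curve with function field $L(z)$. Thus $y_j$ has no zeros or poles, and is algebraic over $k$.
- **$G=\mathbb G_m$.** Here $\omega_j=c_j\,dt/t$, so $d\lambda_j$ has at most simple poles. A pole of $\lambda_j$ would give a pole of $d\lambda_j$ of order at least two. Thus $\lambda_j$ has no poles, and is algebraic over $k$.
- **$G$ is an abelian variety.** Here $\omega_j$ is the pull-back of an invariant form on the torsor. It is therefore regular on a smooth projective model of $L(z)$. Again $d\lambda_j$ has at most simple poles, and $\lambda_j$ is algebraic over $k$.

In each case, (B.4) proves the claim.

For general $G$, let $H$ be a subgroup isomorphic to $\mathbb G_a$ or $\mathbb G_m$. The first two cases show that $z$ is algebraic over the fixed field $L^H$. Consider the minimal polynomials over $L$ of the coordinates of $z$. Their coefficients are algebraic over $L^H$, and so belong to $L^H$, because $H$ is connected.

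Such subgroups $H$ generate the largest connected linear subgroup $G_{\rm aff}$ of $G$. Hence $z$ is algebraic over $L^{G_{\rm aff}}$. By Chevalley's theorem, $G/G_{\rm aff}$ is an abelian variety, and the third case completes the proof of the claim.

Descending through the tower, we find that $z$ is algebraic over $\mathbb C(\theta)$. This field has transcendence degree $d$, which contradicts part 1 of the lemma. ∎

## Appendix C. Proof of Proposition 4

We may assume $k$ algebraically closed. Write $C=C_k$. Let

$$
Q=\mathcal M_E\cap\{u=0\}=\{b:\langle b,b\rangle=E\}.
$$

This is a smooth irreducible quadric, consisting of equilibria of $X$. For $n\in\mathbb Z^m$, put $\ell_n(b)=\langle\sum_jn_j\alpha_j,b\rangle$. If $n\ne0$, this linear form is non-constant on $Q$.

### C.1. Expansion along the equilibria

Write $X=X_0+X_1$, where

$$
X_0=\sum_j\langle\alpha_j,b\rangle\,u_j\frac{\partial}{\partial u_j},\qquad X_1=-\sum_ju_j\,\partial_{\alpha_j},
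$$

and $\partial_{\alpha_j}$ differentiates in $b$ along $\alpha_j$. The operator $X_0$ multiplies $u^n$ by $\ell_n$, while $X_1$ raises the degree in $u$.

Solving degree by degree gives a unique formal series $\tilde b=b+O(u)$ with $X\tilde b=0$. Its coefficients are rational in $b$ over $\mathbb Q(\kappa)$, and their denominators are products of the $\ell_n$. By the same uniqueness,

$$
\langle\tilde b,\tilde b\rangle=\langle b,b\rangle+2\sum_ju_j .
$$

Let $\mathcal O\subset k(\mathcal M_E)$ be the local ring at the generic point of $Q$. It is regular, with parameters $u_1,\dots,u_m$. Using $\tilde b$ to embed the residue field identifies its completion with $k(Q)[[u]]$. In these coordinates,

$$
D(\varphi\,u^n)=(\partial\varphi+\ell_n\varphi)\,u^n+\text{terms of higher degree}.
$$

Let $f=P/R$ be any non-zero solution of $Df=0$, with $P,R\in k(Q)[[u]]$. Order monomials by degree, then lexicographically. Let $\varphi\,u^n$ be the ratio of the lowest terms of $P$ and $R$. The identity $R\,DP=P\,DR$ gives

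$$
\partial\varphi=-\ell_n\varphi. \tag{C.1}
$$

Suppose $n\ne0$. Complete $\ell_n$ to a transcendence basis $(\ell_n,w)$ of $C(Q)$. Let $\Phi$ be the norm of $\varphi$ down to $k(w)(\ell_n)$. Then $\partial\Phi=-e\,\ell_n\Phi$, where $e\geq1$ is the degree of the extension. This is impossible, since $\partial$ cannot increase the degree of a rational function of $\ell_n$.

Hence $n=0$ and $\partial\varphi=0$, which means that $\varphi\in C(Q)$. The difference $f-\varphi(\tilde b)$ is again killed by $D$. If it were non-zero, its lowest exponent would be non-zero, contrary to what was just proved. Therefore

$$
f=\varphi(\tilde b).
$$

Now take $f\in k(\mathcal M_E)$. It belongs to the completion of $\mathcal O$, and so to $\mathcal O$ itself. It is also killed by $\partial$, because $\varphi$ and $\tilde b$ have constant coefficients. Thus $f\in C(\mathcal M_E)$ is a first integral of $X$, regular at the generic point of $Q$, with $f|_Q=\varphi$. It remains to show that $\varphi$ is constant.

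### C.2. Invariance under permutations

Fix $i$, and restrict $f$ to the invariant subvariety where $u_j=0$ for all $j\ne i$. This subvariety contains $Q$. It has coordinates $b$, and on it $X=-u_i\partial_{\alpha_i}$.

The restriction of $f$ is therefore invariant under translations along $\alpha_i$. It follows that $\varphi$ is invariant under the orthogonal reflection in $\alpha_i$. For $i\ge2$, this reflection exchanges $b_{i-1}$ and $b_i$. So $\varphi$ is invariant under all permutations of the coordinates.

### C.3. Invariance under rotations

Set $u_3=\dots=u_m=0$, eliminate $u_1$ using the energy, and expand

$$
f=f_0(b)+u_2f_1(b)+O(u_2^2).
$$

Let $\epsilon$ be a unit vector in the plane spanned by $\alpha_1$ and $\alpha_2$, orthogonal to $\alpha_1$. Write

$$
b=\frac a2\,s\,\alpha_1+r\,\epsilon+b^\perp,
$$

with $b^\perp$ orthogonal to this plane. Then $s=\langle\alpha_1,b\rangle$. Put

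$$
\omega=\langle\alpha_2,\epsilon\rangle\ne0,\qquad \sigma^2=\frac2a\big(E-\langle b^\perp,b^\perp\rangle-r^2\big).
$$

By C.2, $f_0$ does not depend on $s$. The coefficient of $u_2$ in $Xf=0$ is

$$
\frac{s^2-\sigma^2}{2}\,\frac{\partial f_1}{\partial s}+\Big(\omega r-\frac a2s\Big)f_1=\omega\,\frac{\partial f_0}{\partial r}. \tag{C.2}
$$

Regard $f_1$ as a rational function of $s$ over the algebraic closure of $C(r,b^\perp)$. The right-hand side of (C.2) is independent of $s$, so $f_1$ can have poles only at $s=\pm\sigma$.

A pole of order $l$ at one of these points requires $\omega r=\pm(l+a/2)\sigma$. This is impossible, because $E\neq0$ prevents $\sigma^2$ from being a constant multiple of $r^2$. So $f_1$ is a polynomial in $s$.

If $f_1\neq0$ has degree $l$, the coefficient of $s^{l+1}$ in (C.2) forces $l=a$. This contradicts (4). Therefore $f_1=0$ and $\partial f_0/\partial r=0$.

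Thus $\varphi$ depends only on $b^\perp$. It is invariant under rotations of the plane spanned by $\alpha_1,\alpha_2$, which is the plane spanned by $e_1,e_2$.

By permutation invariance, $\varphi$ is killed by every infinitesimal rotation $e_i\wedge e_j$. These span the orthogonal Lie algebra of $\langle\cdot,\cdot\rangle$, which spans the tangent space of $Q$ at each point. So $\varphi$ is constant, and $f\in C$. ∎

## Appendix D. Proof of Proposition 5

By Proposition 1, the map from the initial velocity to $(b(0),u(0))$ is rational and dominant. Since $\mathbb Q(\kappa)$ is countable, these $2m$ numbers are algebraically independent over it for almost every initial velocity. Fix such a velocity, with energy $E$, and put

$$
z(t)=(b_1,\dots,b_m,u_2,\dots,u_m)(t).
$$

Call $z$ *generic over* $k$ if these $2m-1$ functions are algebraically independent over $k$. In that case, $k(z)$ is isomorphic to $k(\mathcal M_E)$ as a differential field. Evaluation at $t=0$ shows that $z$ is generic over $\mathbb Q(\kappa,E)$.

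Recall that a differential subfield $M\subset\Omega$ and the constants $C_\Omega$ are linearly disjoint over $C_M$ [20, Chapter II]. If $z$ is generic over a differential field $k\supset\mathbb Q(\kappa,E)$, Proposition 4 gives $C_{k(z)}=C_k$. Taking $M=k(z)$, we obtain

$$
z\text{ generic over }k\quad\Longrightarrow\quad z\text{ generic over }k\,C_\Omega. \tag{D.1}
$$

In particular, $z$ is generic over $\mathbb C$.

Genericity is preserved by algebraic extensions. To see that it is preserved by a strongly normal extension $L/k$, take the quotient of $L(z)\otimes_kL$ by a minimal prime ideal. In characteristic zero, this ideal is differential.

The fraction field $\Omega$ of the quotient contains $L(z)$ and a copy $\sigma(L)$ of $L$, algebraically independent of each other over $k$. So $z$ is generic over $\sigma(L)$. By (D.1), it is generic over $\sigma(L)C_\Omega$. By (2), this field contains $L$.

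The extension $\mathbb C(t)/\mathbb C$ is strongly normal. By induction, $z$ is therefore generic over every field of every classical tower. In particular, $\tau=\sum_jb_j$ is not classical. Since (6) gives

$$
(\log\det\Sigma)'=(1+m\kappa)\,\tau,
$$

neither is $\det\Sigma$. ∎

## Appendix E. Proof of Proposition 6

Suppose $\rho$ is differentially algebraic on an open set. By (8) and the closure properties of Section 2.2, so is $\operatorname{Exp}$ on some open set. By analytic continuation, $\operatorname{Exp}$ is then differentially algebraic everywhere. It suffices to exclude this.

For real parameters $c$ and $\eta$, take the initial data

$$
\xi=\sqrt a\,e_1,\qquad \Lambda(0)=\begin{pmatrix}-\kappa c/(1+\kappa)&\eta\\ \eta&c\end{pmatrix}\oplus0_{m-2}.
$$

The functions

$$
b_1=\frac{\xi^\top\Sigma\Lambda\xi}{\xi^\top\Sigma\xi},\qquad b_2=\tau-b_1
$$

are analytic in $(t,c,\eta)$, including at $\eta=0$. Under our assumption, they are differentially algebraic.

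For $\eta\ne0$, Proposition 1 applies with $n=2$ and $u_2(0)=\eta^2$. It gives

$$
b_2(t)=c-\eta^2\int_0^t\exp\Big(\int_0^v(b_2-b_1)\Big)\,dv. \tag{E.1}
$$

At $\eta=0$, we have $b_2=c$. The function $s=(1+\kappa)b_1+\kappa c$ then satisfies

$$
s'=-(1+\kappa)u_1,\qquad u_1'=su_1,\qquad s(0)=0,\qquad u_1(0)=a .
$$

Hence $s=-2\tanh t$ and

$$
b_2-b_1=\gamma+a\tanh t,\qquad \gamma=\frac{1+2\kappa}{1+\kappa}\,c .
$$

Since $1+2\kappa>0$, we may use $\gamma$ as a variable in place of $c$. Differentiating (E.1) twice in $\eta$ at $\eta=0$ shows that

$$
F(\gamma,t)=\int_0^te^{\gamma v}\cosh^a v\,dv
$$

is differentially algebraic in $(\gamma,t)$.

Continue $F$ analytically along a loop which starts at $t=0$, follows the imaginary axis, turns once around $i\pi/2$, and returns. Since $a>0$, the value of the new branch at $t=0$ is

$$
i\,(1-e^{2\pi ia})\int_0^{\pi/2}e^{i\gamma v}\cos^av\,dv .
$$

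By (4), the prefactor is non-zero. So this integral is differentially algebraic in $\gamma$, and so is its even part. By Cauchy's beta integral, the even part is

$$
\int_0^{\pi/2}\cos(\gamma v)\cos^av\,dv=\frac{\pi\,\Gamma(a+1)}{2^{a+1}\,\Gamma\big(1+\frac{a+\gamma}2\big)\,\Gamma\big(1+\frac{a-\gamma}2\big)} .
$$

Denote this entire function by $Y(w)$, with $w=\gamma/2$. It satisfies

$$
Y(w+1)=\frac{a/2-w}{1+a/2+w}\,Y(w). \tag{E.2}
$$

We use the following extension of Hölder's theorem, proved by Hardouin and Singer [21, Section 3]. Let $Y\neq0$ be meromorphic on $\mathbb C$, with $Y(w+1)=R(w)Y(w)$ and $R\in\mathbb C(w)$. If $Y$ is differentially algebraic, then $R(w)=c_0\,q(w+1)/q(w)$ for some $c_0\in\mathbb C$ and $q\in\mathbb C(w)$.

A rational function of this form has equally many zeros and poles in each coset of $\mathbb Z$. In (E.2), the only zero and the only pole differ by $a+1\notin\mathbb Z$. This is a contradiction. ∎
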